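\documentclass[a4paper,notitlepage,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rzero}{\mathcal{R}_0}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\Large\bfseries An elementary proof of the Moschen--Aronna bounds\\ for the basic reproduction number of commuting cities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moschen and Aronna bounded the basic reproduction number of an SIR model of cities linked by commuting, in which a constant parameter weights night against day.
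They gave one pair of bounds for an arbitrary network, using the Perron--Frobenius theorem, and another for a capital with satellite cities, using a symmetrization and Weyl's inequality.
We prove both theorems in full by a single short argument that needs none of these tools.
The transmission matrix is applied to the vector of ones in the first case, and to the vector of fractions of residents working in the capital in the second.
A classical comparison lemma then gives all four inequalities.
We prove that lemma from the triangle inequality and the intermediate value theorem, so the proof quotes no spectral result.
\end{abstract}

\section{Introduction}

Commuters meet one population by day and another by night, so an outbreak in one city depends on the transmission rates of its neighbors.
Whether an infection can invade the region is decided by the basic reproduction number $\rzero$, the spectral radius of the {\em next generation matrix}~\cite{vdw}.
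This matrix has one row per city, and explicit bounds are the usual way to see how the parameters affect its spectral radius.

Inequalities for $\rzero$ in multi-city models were obtained by Arino and van den Driessche (2003)~\cite{arino}.
Bichara and Castillo-Chavez (2015)~\cite{bichara} applied Frobenius' row and column sum bounds to a model with residence times and effective populations.
Bizzotto, Ball and Britton (2026)~\cite{bizzotto} studied what these sums alone reveal about a multitype epidemic.

Moschen and Aronna (2024)~\cite{ma} considered a day--night commuting model based on that of Nonato et al.\ (2022)~\cite{nonato}, and proved two theorems on $\rzero$.
For an arbitrary network, they compute the entries of the transmission matrix, sum its rows, and invoke the Perron--Frobenius theorem.
For a metropolitan area they use a different method: they write the matrix as a diagonal plus a rank-one matrix, conjugate it to a symmetric one, and apply Weyl's inequality.
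Their later paper~\cite{ma2} concerns the optimal control problem.

The observation behind this note is that the second method is unnecessary.
The correction term in the metropolitan upper bound appears as soon as the transmission matrix is applied to the first column of the commuting matrix, and the lower bound can be read from the diagonal.
Both theorems therefore follow from the test vector inequalities of Collatz (1942)~\cite{collatz} and Wielandt (1950)~\cite{wielandt}, together with the diagonal bound for nonnegative matrices.
These facts are classical; a textbook derivation, through Gelfand's spectral radius formula, is in~\cite[Section~8.1]{hj}.
We prove them directly, by following the sign of one scalar function.
This is a form of the familiar continuity argument for the positivity of a resolvent, and we claim no priority for it.
See MacCluer (2000)~\cite{maccluer} for a survey of resolvent and other approaches to Perron's theorem.

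\subsection{Contributions}

The two theorems are due to Moschen and Aronna, as is the use of row sums for the first one.
This note contributes the following:
\begin{itemize}
    \item A proof of the metropolitan bounds by one substitution, with no symmetry, change of basis or perturbation theory.
    \item A common, self-contained proof of both theorems, about a page long, which covers reducible networks and vanishing commuting fractions.
\end{itemize}

\section{Methods}

We recall the model and state the theorems with the numbering of~\cite{ma}.
The complete proof is in Appendix~\ref{sec:proofs}.

\subsection{Epidemiological modeling}

There are $K$ cities.
City $i$ has $n_i>0$ residents and infection rate $\beta_i\ge0$, and a fraction $p_{ik}\ge 0$ of its residents spend the day in city $k$, where $\sum_k p_{ik}=1$.
The recovery rate $\gamma\ge0$ and the birth and death rate $\mu\ge0$ satisfy $\gamma+\mu>0$.
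A constant $\alpha\in[0,1]$ is the weight of the night period.
For $x\in\R^K$, set
\[
P_k^{\eff}=\sum_{j=1}^K p_{jk}n_j,
\qquad
x_k^{\eff}=\frac{1}{P_k^{\eff}}\sum_{j=1}^K p_{jk}n_jx_j .
\]
Thus $x_k^{\eff}$ is the {\em average} of $x$ over the people present in city $k$ by day.
The transmission matrix $F$ is defined by
\begin{equation}\label{eq:F}
(Fx)_i=\alpha\beta_ix_i+(1-\alpha)\sum_{k=1}^K p_{ik}\beta_k\,x_k^{\eff}.
\end{equation}
Terms with $p_{ik}=0$ are omitted, so no division by zero occurs.
All entries of $F$ are nonnegative.

The proportions of susceptible, infectious and recovered residents of city $i$ obey
\begin{equation}\label{eq:model}
\begin{aligned}
\dot S_i&=\mu-S_i\,(F\boldsymbol{I})_i-\mu S_i,\\
\dot I_i&=S_i\,(F\boldsymbol{I})_i-(\gamma+\mu)I_i,\\
\dot R_i&=\gamma I_i-\mu R_i,
\end{aligned}
\end{equation}
where $\boldsymbol{I}=(I_1,\dots,I_K)$.
This is system (1) of~\cite{ma}.

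\begin{remark}
In~\cite{ma}, $\alpha$ is first introduced as a periodic switch, but $\rzero$ is defined, and both theorems are proved, for the autonomous system with constant $\alpha$.
We work in that same setting.
\end{remark}

\subsection{The basic reproduction number}

At the disease-free equilibrium $S_i=1$, $I_i=R_i=0$, the infectious equations linearize to $\dot{\boldsymbol{I}}=F\boldsymbol{I}-(\gamma+\mu)\boldsymbol{I}$, the first term being the new infections.
By the definition in~\cite{vdw},
\[
\rzero=\frac{\rho(F)}{\gamma+\mu},
\]
where $\rho$ denotes the largest modulus of a complex eigenvalue.
For city $i$ in isolation, this number is $\rzero^i=\beta_i/(\gamma+\mu)$.

\begin{theorem}[Arbitrary network~\cite{ma}]\label{thm:general}
Let $w_i=\alpha\rzero^i+(1-\alpha)\sum_{k=1}^Kp_{ik}\rzero^k$.
For system~\eqref{eq:model},
\[
\min_{1\le i\le K}w_i\le\rzero\le\max_{1\le i\le K}w_i .
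\]
\end{theorem}

\begin{corollary}[\cite{ma}]\label{cor:isolated}
For system~\eqref{eq:model}, $\min_i\rzero^i\le\rzero\le\max_i\rzero^i$.
\end{corollary}

In the second theorem, city $1$ is the capital.

\begin{assumption}[Metropolitan area]\label{ass:metro}
Everyone works either in their own city or in the capital: $p_{ik}=0$ whenever $k\notin\{1,i\}$.
In particular, $p_{11}=1$.
\end{assumption}

The cities are also ordered by size in~\cite{ma}; we do not need that.

\begin{theorem}[Metropolitan area~\cite{ma}]\label{thm:metro}
Let
\[
d_i=\alpha\beta_i+(1-\alpha)p_{ii}\beta_i(1-\delta_{i1}),
\qquad
\xi=\max_{1\le i\le K}d_i,
\qquad
c=(1-\alpha)\frac{\beta_1}{P_1^{\eff}}\sum_{j=1}^Kn_jp_{j1}^2,
\]
where $\delta_{i1}$ is the Kronecker symbol.
For system~\eqref{eq:model} under Assumption~\ref{ass:metro},
\[
\frac{\xi}{\gamma+\mu}\le\rzero\le\frac{\xi+c}{\gamma+\mu}.
\]
\end{theorem}

Both theorems follow from the next lemma, with $v_i=1$ for the first and $v_i=p_{i1}$ for the second (zeros being replaced by ones).

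\begin{lemma}[Classical comparison lemma]\label{lem:comparison}
Let $A$ be a $K\times K$ matrix with nonnegative entries, let $v\in\R^K$ have positive entries, and put $s_i=(Av)_i/v_i$.
Then
\[
\min_i s_i\le\rho(A)\le\max_i s_i
\qquad\text{and}\qquad
\max_i A_{ii}\le\rho(A).
\]
\end{lemma}

\section{Results}

We record two by-products of the proof.
Neither is used in Appendix~\ref{sec:proofs}.

\subsection{The influence of the capital}

Under Assumption~\ref{ass:metro}, formula~\eqref{eq:F} gives $F_{11}=\alpha\beta_1+(1-\alpha)\beta_1n_1/P_1^{\eff}$.
If moreover $\beta_1=\max_i\beta_i$, Lemma~\ref{lem:comparison} and Corollary~\ref{cor:isolated} yield
\[
\Bigl(\alpha+(1-\alpha)\frac{n_1}{P_1^{\eff}}\Bigr)\rzero^1\le\rzero\le\rzero^1 .
\]
This quantifies the observation in~\cite{ma} that $\rzero$ stays close to $\rzero^1$.
For their two-city setting $\alpha=0.64$, $p_{21}=0.2$, $n_1/n_2=10$, the factor on the left is $0.64+0.36/1.02>0.99$.

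\subsection{Constant vaccination rates}

Suppose that $\mu>0$ and that susceptible residents of city $i$ are vaccinated at a constant rate $u_i\ge0$.
The disease-free value of $S_i$ becomes $\sigma_i=\mu/(\mu+u_i)$, so the reproduction number $\rzero^{\mathrm{vac}}$ is computed with row $i$ of $F$ multiplied by $\sigma_i$.
The quantities $s_i$ and $A_{ii}$ of Lemma~\ref{lem:comparison} are multiplied by the same factor.
The first test vector gives $\min_i\sigma_iw_i\le\rzero^{\mathrm{vac}}\le\max_i\sigma_iw_i$, which is also contained in the proof in~\cite{ma}.
Under Assumption~\ref{ass:metro}, the second gives, by~\eqref{eq:metroF} and~\eqref{eq:test} below,
\[
\max_i\frac{\sigma_id_i}{\gamma+\mu}\le\rzero^{\mathrm{vac}}\le\max_i\frac{\sigma_i(d_i+c)}{\gamma+\mu}.
\]

\section{Discussion}

The larger simplification concerns Theorem~\ref{thm:metro}.
The original proof evaluates a product of five matrices, symmetrizes it with matrix square roots, finds the eigenvalue of its rank-one part, and applies Weyl's inequality.
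Here the sum $\sum_j n_jp_{j1}^2/P_1^{\eff}$ is recognized as the average of $p_{j1}$ over the daytime population of the capital, and the theorem takes a few lines once the lemma needed for Theorem~\ref{thm:general} is available.
The other standard routes keep more machinery.
Replacing Weyl's inequality by Rayleigh quotients still requires the symmetry and the variational characterization of the top eigenvalue.
The secular equation for rank-one updates~\cite{golub} handles the metropolitan matrix, but leaves Theorem~\ref{thm:general} to a separate argument.

For Theorem~\ref{thm:general}, the idea remains that of~\cite{ma}, and the gain is in computation and prerequisites.
The entries of $F$ are not computed, and neither a Perron eigenvector nor Gelfand's formula is needed.
We also avoid a small gap.
The proof in~\cite{ma} treats $F$ as entrywise positive, although $F_{ij}=0$ when the residents of two distinct cities share no workplace.
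Nonnegativity is all that is used below.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Let $Az=\lambda z$ with $z\in\mathbb{C}^K\setminus\{0\}$, scaled so that $|z_j|\le v_j$ for all $j$, with equality at some index $i$.
Then $|\lambda|v_i=|(Az)_i|\le(Av)_i=s_iv_i$.
This proves the upper bound.

For real $\tau>\rho(A)$, the system $\tau y=Ay+v$ has a unique solution $y\in\R^K$, which is continuous in $\tau$ by Cramer's rule.
Hence $m(\tau)=\min_j y_j/v_j$ is continuous.
Since $y\ge m(\tau)v$ entrywise, at an index $i=i(\tau)$ attaining the minimum we have $\tau m(\tau)v_i=(Ay)_i+v_i\ge m(\tau)s_iv_i+v_i$, that is,
\begin{equation}\label{eq:sign}
(\tau-s_i)\,m(\tau)\ge1 .
\end{equation}
So $m$ never vanishes, and it is positive for $\tau>\max_js_j$.
By the intermediate value theorem, it is positive on all of $(\rho(A),\infty)$.
Then~\eqref{eq:sign} gives $\tau>\min_js_j$.
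Also $y$ has positive entries, so $\tau y_j=(Ay)_j+v_j>A_{jj}y_j$ gives $\tau>A_{jj}$ for every $j$.
Letting $\tau\downarrow\rho(A)$ proves both lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $v=\one=(1,\dots,1)$.
Every average of $v$ equals $1$, so~\eqref{eq:F} reads $(Fv)_i=(\gamma+\mu)w_i$.
Apply Lemma~\ref{lem:comparison}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:isolated}]
Each $w_i$ is a weighted average of $\rzero^1,\dots,\rzero^K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metro}]
A city $i\ge2$ receives no commuters, so $x_i^{\eff}=x_i$ whenever $p_{ii}>0$.
Thus, for every $i=1,\dots,K$, formula~\eqref{eq:F} reads
\begin{equation}\label{eq:metroF}
(Fx)_i=d_ix_i+(1-\alpha)\beta_1p_{i1}\,x_1^{\eff}.
\end{equation}
In particular $F_{ii}\ge d_i$.
Take $v_i=p_{i1}$ if $p_{i1}>0$, and $v_i=1$ otherwise.
Then $p_{j1}v_j=p_{j1}^2$ for all $j$, so $(1-\alpha)\beta_1v_1^{\eff}=c$ and
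\begin{equation}\label{eq:test}
(Fv)_i=d_iv_i+c\,p_{i1}\le(d_i+c)\,v_i .
\end{equation}
Lemma~\ref{lem:comparison} gives $\xi\le\rho(F)\le\xi+c$.
Divide by $\gamma+\mu$.
\end{proof}

\end{document}
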